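# THE PERFECTLY MATCHABLE SUBGRAPH PROBLEM ON EXPLICIT BIPARTITE GRAPHS NEEDS $n^{2-o(1)}$ CONVEX CONSTRAINTS OF DIMENSION $n^{o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex formulations of the maximum weight perfectly matchable subgraph problem and of the matchable set polytope of a bipartite graph. We construct, in polynomial time, bipartite graphs with $O(n)$ nodes and the following property. For every $\varepsilon>0$ there is $\alpha>0$ such that, for large $n$, any formulation by arbitrary convex constraints of dimension at most $n^{\alpha}$ has at least $n^{2-\varepsilon}$ constraints. Auxiliary variables and linear equations are free. Thus the classical formulation with one variable for each edge is optimal in the worst case, up to a factor $n^{o(1)}$, among linear programs, second-order cone programs and semidefinite programs with blocks of order $n^{o(1)}$. The same lower bound holds for the extended polymatroid of the cut function and for the stable set polytope.

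**Keywords.** Bipartite graph, perfectly matchable subgraph, extended polymatroid, extended formulation, conic programming.

**Mathematics Subject Classification.** 05C70, 90C25, 90C57.

## 1. INTRODUCTION

Sharifov [14] studied the problem of finding, in a bipartite graph with nonnegative edge weights, a heaviest induced subgraph among those with a perfect matching. He gave an $O(n^3)$ algorithm, related the problem to an extended polymatroid, and proposed a linear program whose size is proportional to the number of edges. Here we ask whether a dense graph always admits a much smaller program when nonlinear convex constraints are allowed. We show that it does not, as long as each constraint has small dimension.

Let $G=(UV,E)$ be a bipartite graph, where $UV=U\cup V$. For a node set $S$, the edges with both ends in $S$ form $\gamma(S)$, and those with exactly one end in $S$ form $\delta(S)$. The sum of the entries of a vector $y$ over a set $S$ is $y(S)$. A statement in square brackets has value 1 if it is true and 0 otherwise. Logarithms have base 2.

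A node set is *matchable* if the subgraph it induces has a perfect matching, and *stable* if it induces no edge. The convex hulls of the incidence vectors of these sets are $PMS(G)$ and $STAB(G)$, respectively. The extended polymatroid of [14] is
$$P(G)=\{x\in R^{UV}: x(S)\le|\delta(S)|,\ S\subseteq UV\}.$$
The problem PMSP is to maximize $c(\gamma(S))$ over the matchable sets $S$, for given weights $c\ge0$.

Balas and Pulleyblank [3] obtained $PMS(G)$ as the projection of the system
$$x_w=z(\delta(w))\le 1,\quad w\in UV,\qquad z_e\ge0,\quad e\in E.\tag{1}$$
It has $\Theta(n^2)$ inequalities for a dense graph with $n$ nodes on each side. Aprile, Faenza, Fiorini, Huynh and Macchia [2] investigated whether so many are needed for the closely related polytope $STAB(G)$. They proved that $O(n^2/\log n)$ inequalities always suffice and that $\Omega(n\log n)$ are sometimes necessary. We know of no better published bounds. Nonlinear constraints can be very effective here: one semidefinite constraint of order $2n+1$ describes $STAB(G)$ [7]. Lower bounds for programs with many small conic constraints were obtained for other convex sets by Fawzi and Parrilo [5], for semidefinite blocks of fixed order, and by Saunderson [13], for cones with short chains of faces.

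We place no restriction on the type of the constraints. A *convex system of size $m$ and width $D$* defines a set
$$Q=\{y\in L:\ \Lambda_j(y)\in C_j,\ j=1,\dots,m\}.\tag{2}$$
Here $L$ is an affine space of any finite dimension, the maps $\Lambda_j:L\to R^D$ are affine, and the sets $C_j\subseteq R^D$ are convex. The system is a *formulation of a polyhedron* if that polyhedron equals $\pi(Q)$ for an affine map $\pi$.

The system is a *formulation of the PMSP* if there is an affine map $\pi:L\to R^E$ with two properties:

- $\pi(Q)$ contains the incidence vector of $\gamma(S)$ for every inclusionwise maximal matchable set $S$;
- for all $c\ge0$ and $y\in Q$, the value $c\cdot\pi(y)$ is at most the optimum of the PMSP.

For example, (1) with $\pi_{uv}=x_u+x_v-1$ is a formulation of the PMSP, because the complement of a maximal matchable set is stable.

We construct graphs for which every formulation of width $n^{o(1)}$ of $PMS(G)$, $P(G)$, $STAB(G)$ or the PMSP has size at least $n^{2-o(1)}$ (Theorem 4.2). All four bounds come from the matrix
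$$A(e,I)=1-|e\cap I|,$$
whose rows are the edges and whose columns are the stable sets. We prove that $A$ is not a sum, even approximately, of few nonnegative matrices of small rank. The usual nonnegative rank concerns summands of rank one.

The passage from formulations to matrices is due to Yannakakis [16], and to Gouveia, Parrilo and Thomas [6] for cones. We test a decomposition against signed weights, as in the hyperplane separation bound used by Rothvoss [12]. Pelleriti and Pokutta [11] recently used signed weights to prove a near-cubic bound for linear formulations of spanning trees. The idea that one summand can depend on only a few of many random choices comes from [4, 9]. The graphs are built from the pseudorandom objects of [1, 8, 10].

In Section 2 we define the graph, a random stable set and the weights. In Section 3 we prove the bound for $A$. In Section 4 we apply it to formulations.

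## 2. THE GRAPH AND A RANDOM STABLE SET

We use two known constructions. The first gives almost independent bits, and the second is a randomness extractor.

**Proposition 2.1** ([1, 10]). *Given positive integers $M,h,l$, one can list $4^l$ strings in $\{0,1\}^M$, in time polynomial in $M,h,2^l$, with the following property. For any $j\le h$ positions and any values prescribed on them, the fraction of listed strings having these values differs from $2^{-j}$ by at most $h\lceil\log(M+1)\rceil2^{-l}$.*

**Proposition 2.2** ([8]). *There is a positive integer $c_0$ with the following property. Let $W$ and $\Gamma$ be sets whose sizes are powers of 2, let $4\le|\Gamma|^2\le|W|$, and let $0<\eta<1/2$. In time polynomial in $|W|$ and $1/\eta$ one can compute probability distributions $\mu_w$ on $\Gamma$, for $w\in W$, such that:*

1. *each $\mu_w$ is supported on at most $(\log|W|/\eta)^{c_0}$ elements;*
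2. *for every probability vector $\varphi\in R^W$ with entries at most $|\Gamma|^{-2}$, the $\ell_1$ distance from $\sum_w\varphi_w\mu_w$ to the uniform distribution is at most $2\eta$.*

Let $t\ge t_0$ be an even integer, where $t_0$ is a sufficiently large absolute constant. Let $q\ge2$ be a power of 2, and put
$$n=q^{t^{32}},\qquad s=q^{t^{31}}=n^{1/t},\qquad N=t^{11},\qquad \kappa=t^3.$$
Take disjoint sets $\Gamma_1,\Gamma_2$ and parameters as follows.

| $i$ | size of $\Gamma_i$ | $\eta_i$ | $r_i$ | $k_i$ |
|---|---|---|---|---|
| 1 | $q^{t^{19}}$ | $q^{-4}$ | $t^{15}$ | $t^{30}$ |
| 2 | $q^{t^{30}}$ | $q^{-t^{23}}$ | $t^{3}$ | $t^{3}$ |

Put $p_i=\eta_i^{2c_0+1}$.

The construction below is defined for every $q$. In all estimates of Sections 2 and 3, however, $t$ is fixed and $q$ is sufficiently large. Constants in $O(\cdot)$ depend only on $t$. Comparing exponents of $q$ gives
$$(2/p_i)^{\kappa(r_i+1)}\le|\Gamma_i|^{1/12},\tag{3}$$
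$$p_i^{-(k_i+r_i)}\le s^{1/4},\qquad |\Gamma_2|^3\le s^{1/4},\qquad (2|\Gamma_1|)^{N+3}\le s^{1/4}.\tag{4}$$

Let $|U|=|V|=n$. Write $Z_1=U$, $Z_2=V$ and $\overline Z_i=UV\setminus Z_i$. We give each node $w$ a label $X_w\subseteq\Gamma_1\cup\Gamma_2$, defining its part in each $\Gamma_i$ separately.

For the nodes of $Z_i$, apply Proposition 2.1 with
$$4^l=|\Gamma_i|,\qquad M=n\log(1/p_i),\qquad h=\kappa(r_i+1)\log(1/p_i).$$
Index the strings by $\Gamma_i$, and reserve $\log(1/p_i)$ positions for each $w\in Z_i$. Put $a\in\Gamma_i$ in $X_w$ if string $a$ is zero on the positions of $w$. The error in the proposition is $O(\log^2q)|\Gamma_i|^{-1/2}$. Hence, for distinct $w_1,\dots,w_j\in Z_i$ with $j\le\kappa(r_i+1)$ and a uniform $a\in\Gamma_i$,
$$\left|\Pr(a\in X_{w_1}\cap\dots\cap X_{w_j})-p_i^j\right|\le|\Gamma_i|^{-1/3}.\tag{5}$$
Call $a\in\Gamma_i$ *crowded* if it lies in the labels of more than $2p_in$ nodes of $Z_i$.

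For the nodes of $\overline Z_i$, apply Proposition 2.2 to $\overline Z_i$, $\Gamma_i$ and $\eta_i$. Put $a\in\Gamma_i$ in $X_w$ if $\mu_w(a)>0$ and $a$ is not crowded. Since $\log n\le1/\eta_i$, we have
$$|X_w\cap\Gamma_i|\le\eta_i^{-2c_0}=\eta_i/p_i,\qquad w\in\overline Z_i.\tag{6}$$

The graph $G(t,q)=(UV,E)$ joins $u\in U$ to $v\in V$ exactly when $X_u\cap X_v=\emptyset$. It is computed in time polynomial in $n$, uniformly in $t$.

**Lemma 2.3.** *At most an $\eta_i$ fraction of $\Gamma_i$ is crowded, and $|E|=(1-o(1))n^2$.*

*Proof.* Let $\xi(a)$ be the fraction of nodes of $Z_i$ whose labels contain $a$. By (5) with $j=1,2$, the mean of $(\xi(a)-p_i)^2$ is at most $1/n+3|\Gamma_i|^{-1/3}$. So the fraction of crowded elements is at most $4|\Gamma_i|^{-1/3}p_i^{-2}$. By (3) this is at most $p_i\le\eta_i$.

By (6), a node of $\overline Z_i$ shares an element of $\Gamma_i$ with at most $2\eta_in$ nodes of $Z_i$. Thus at most $2(\eta_1+\eta_2)n^2$ pairs $(u,v)$ are not edges. $\square$

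Now we define a random stable set. Let $\Omega_2=\{1,\dots,N\}$. Let $\Omega_1$ be an index set disjoint from $\Omega_2$ and partitioned into groups $K_1,\dots,K_N$ of size $k_1$. For every $j\in\Omega_i$ draw a uniform element $a_j\in\Gamma_i$, all draws being independent. Put
$$R_\ell=\{a_\ell\}\cup\{a_j:j\in K_\ell\},\qquad \ell=1,\dots,N,$$
$$I=\{u\in U: R_\ell\subseteq X_u\text{ for some }\ell\}\ \cup\ \{v\in V: R_\ell\cap X_v\ne\emptyset\text{ for all }\ell\}.$$
The labels of any $u\in I\cap U$ and $v\in I\cap V$ intersect, so $I$ is stable.

For $T\subseteq\Omega_i$, let
$$Z_i(T)=\{w\in Z_i: a_j\in X_w\text{ for all }j\in T\}.$$
For $w\in Z_i$ define
$$\chi_T(w)=\prod_{j\in T}\left(\frac{[a_j\in X_w]}{p_i}-1\right),\qquad 
g_w=\sum_{|T|\le r_i}\chi_T(w),\qquad 
\bar g_w=\sum_{|T|\le r_i}p_i^{-|T|}[w\in Z_i(T)],$$
where the sums run over subsets of $\Omega_i$. The edge $uv$ will have weight $g_ug_v$. Expanding the products gives
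$$\sum_{T\subseteq K}\chi_T(w)=p_i^{-|K|}[w\in Z_i(K)],\qquad K\subseteq\Omega_i,\tag{7}$$
$$g_w=\sum_{|T|\le r_i}\theta_T\,p_i^{-|T|}[w\in Z_i(T)],\tag{8}$$
with coefficients $|\theta_T|=O(1)$. From (5), (8) and the table we obtain
$$\bar g_w\ge1,\qquad \mathbb E\,\bar g_w=O(1),\qquad |g_w|=O(\bar g_w),\qquad |g_w|\le q^{t^{27}}\le s^{1/4}.\tag{9}$$

**Lemma 2.4.** *Uniformly over the edges $uv$, we have $\mathbb E\big(A(uv,I)g_ug_v\big)=1+o(1)$.*

*Proof.* By (3) and (5), every factor of $\chi_T(w)$ has mean $o(1)$. The factors are independent and $\chi_\emptyset=1$, so $\mathbb E g_w=1+o(1)$. The weights $g_u$ and $g_v$ depend on different draws. Hence $\mathbb E(g_ug_v)=1+o(1)$.

By (3), (5) and (6),
$$\Pr(u\in I)\le N|\Gamma_2|^{-11/12}\le q^{-t^{30}/2},$$
$$\Pr(v\in I)\le\big(k_1|\Gamma_1|^{-11/12}+2p_2\big)^N\le|\Gamma_1|^{-N/2}=q^{-t^{30}/2}.$$
Since $|g_ug_v|\le q^{2t^{27}}$, the outcomes with $A(uv,I)=0$ contribute $o(1)$ to $\mathbb E(g_ug_v)$. $\square$

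## 3. NONNEGATIVE MATRICES OF SMALL RANK

By Lemmas 2.3 and 2.4, the matrix $A$ has expected total weight $(1+o(1))n^2$. We show that one summand of small rank can carry very little of it.

Call a linear space *small* if its dimension is at most $q$. A small space in a lemma is fixed before the draws to which that lemma refers. The conclusion then holds simultaneously for all its nonnegative vectors, so the vector may depend on the draws.

We use Auerbach's lemma [15]: a normed space of finite dimension has a basis of unit vectors in which every coordinate of every vector $\varphi$ has absolute value at most $\|\varphi\|$. Such a basis is called an Auerbach basis.

**Lemma 3.1.** *Let $F\subseteq R^{Z_i}$ be a small space. With probability at least $1-n|\Gamma_i|^{-r_i/4}$ over the draws indexed by $\Omega_i$,*
$$\Big|\sum_{w\in Z_i}g_w\varphi_w\Big|\le s^{1/4}\varphi(Z_i(K))+q^{-1}\varphi(Z_i)+s\|\varphi\|_\infty$$
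*for all nonnegative $\varphi\in F$ and all $K\subseteq\Omega_i$ with $|K|\le k_i$.*

*Proof.* We omit the index $i$. Give $F$ the norm $\|\varphi\|=\|\varphi\|_1+s\|\varphi\|_\infty$, and fix an Auerbach basis. Write $\widehat\varphi(T)=\sum_w\varphi_w\chi_T(w)$. Call $T\subseteq\Omega$ *marked* if $|T|\le k+r$ and $|\widehat\psi(T)|>q^{-3}$ for some basis vector $\psi$. Let $J$ be the union of the marked sets.

Suppose first that $|J|\le r$. If $|T|\le k+r$ and $T\not\subseteq J$, then $|\widehat\varphi(T)|\le q^{-2}\|\varphi\|$ for every $\varphi\in F$. Compare the sums
$$\sum_wg_w\varphi_w=\sum_{|T|\le r}\widehat\varphi(T)
\qquad\text{and}\qquad
p^{-|J\cup K|}\varphi(Z(J\cup K))=\sum_{T\subseteq J\cup K}\widehat\varphi(T),$$
the second of which comes from (7). Both contain all terms with $T\subseteq J$, so they differ by $O(q^{-2})\|\varphi\|$. For $\varphi\ge0$, the second lies between $0$ and $s^{1/4}\varphi(Z(K))$ by (4). This gives the required inequality.

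It remains to estimate the probability that $|J|>r$. In that event there are $b\le r+1$ marked sets whose union has more than $r$ elements. Fix sets $T_1,\dots,T_b$ of size at most $k+r$ with such a union. Fix also basis vectors $\psi_1,\dots,\psi_b$, not necessarily distinct. There are $O(q^{r+1})$ choices in all. We estimate
$$\mathbb E\prod_{h=1}^b\widehat{\psi_h}(T_h)^\kappa
=\sum_{(w_{hl})}\ \prod_{h,l}\psi_h(w_{hl})\prod_{j\in T_1\cup\dots\cup T_b}Y_j.\tag{10}$$
The sum runs over all $b\times\kappa$ arrays of nodes of $Z$, and
$$Y_j=\mathbb E_{a\in\Gamma}\prod_{h:\,j\in T_h}\ \prod_{l=1}^{\kappa}\left(\frac{[a\in X_{w_{hl}}]}{p}-1\right).$$

Call a row of the array *repeated* if each of its nodes occurs at least twice in the array. Suppose that $j\in T_h$ and row $h$ is not repeated. Then some node occurs exactly once in the product defining $Y_j$. That product would have mean zero if the events $a\in X_w$ were independent with probability $p$. Expanding it and using (5) and (3), we get
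$$|Y_j|\le(2/p)^{\kappa(r+1)}|\Gamma|^{-1/3}\le|\Gamma|^{-1/4}.\tag{11}$$
Since $\|\psi_h\|_1\le1$, the arrays with no repeated row contribute at most $|\Gamma|^{-r/4}$ to (10).

Now consider arrays with $\rho\ge1$ repeated rows. Any $Y_j$ not covered by (11) involves repeated rows only, and each of its factors has absolute value at most $1/p$. Therefore
$$\prod_j|Y_j|\le p^{-(k+r)\kappa\rho}\le s^{\kappa\rho/4}.$$
Group these arrays by the partition of their positions into classes of equal nodes. There are $O(1)$ partitions. Summing the absolute values of the $\psi$ factors over the node of a class of size $d$ gives at most $s^{-(d-1)}$, because $\|\psi_h\|_1\le1$ and $\|\psi_h\|_\infty\le1/s$. At least $\kappa\rho$ positions lie in classes of size two or more. Hence one partition contributes at most
$$s^{-\kappa\rho/2}s^{\kappa\rho/4}\le s^{-\kappa/4}.$$

We have $s^\kappa=|\Gamma_1|^{r_1}=n^{t^2}$ and $|\Gamma_2|^{r_2}=n^t$. So (10) is $O(|\Gamma|^{-r/4})$. As $\kappa$ is even, Markov's inequality and the union bound give
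$$\Pr(|J|>r)=O\big(q^{(3\kappa+1)(r+1)}|\Gamma|^{-r/4}\big)\le n|\Gamma|^{-r/4}.\qquad\square$$

**Lemma 3.2.** *Let $F\subseteq R^{\overline Z_i}$ be a small space and let $W\subseteq\overline Z_i$. For all but a fraction $\sqrt{\eta_i}$ of the elements $a\in\Gamma_i$, every nonnegative $\varphi\in F$ satisfies*
$$\varphi(W)\le2|\Gamma_i|\,\varphi(\{w\in W:a\in X_w\})+|\Gamma_i|^3\|\varphi\|_\infty.$$

*Proof.* Omit the index $i$ and restrict all vectors to $W$. Take an Auerbach basis for the norm $\|\varphi\|=\|\varphi\|_1+|\Gamma|^3\|\varphi\|_\infty$. Put
$$\Delta_a(\varphi)=\sum_{w\in W}\varphi_w\big(|\Gamma|\mu_w(a)-1\big).$$

Let $\psi^+$ be the positive part of a basis vector $\psi$. If $\psi^+(W)\ge1/|\Gamma|$, then Proposition 2.2 applies to $\psi^+/\psi^+(W)$ and gives $\mathbb E_a|\Delta_a(\psi^+)|\le2\eta$. Otherwise this mean is at most $2\psi^+(W)\le2/|\Gamma|\le2\eta$. The negative part is treated in the same way. Thus $\mathbb E_a|\Delta_a(\psi)|\le4\eta$.

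By Markov's inequality and Lemma 2.3, all but a fraction $8q\eta+\eta\le\sqrt\eta$ of the elements $a$ are not crowded and satisfy $\sum_\psi|\Delta_a(\psi)|\le1/2$, the sum being over the basis. For such an $a$ we have $|\Delta_a(\varphi)|\le\|\varphi\|/2$ on the whole space. If $\varphi\ge0$, it follows that
$$|\Gamma|\,\varphi(\{w\in W:a\in X_w\})\ \ge\ \varphi(W)+\Delta_a(\varphi)\ \ge\ \tfrac12\varphi(W)-\tfrac12|\Gamma|^3\|\varphi\|_\infty.\qquad\square$$

**Lemma 3.3.** *Let $F\subseteq R^{Z_i}$ be a small space. With probability at least $1-n^{-2t}$ for $i=1$, and at least $1-n^{-5}$ for $i=2$, every nonnegative $\varphi\in F$ satisfies*
$$\Big|\sum_{w\in Z_i}g_w\varphi_w\Big|\le q^{-1}\varphi(Z_i)+s^2\big(\varphi(I\cap Z_i)+\|\varphi\|_\infty\big).$$

*Proof.* Lemma 3.1 fails with probability at most $n^{1-t^2/4}$ for $i=1$, and at most $n^{1-t/4}$ for $i=2$. When it holds, it suffices to find $K\subseteq\Omega_i$ with $|K|\le k_i$ such that
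$$\varphi(Z_i(K))\le s^{1/4}\big(\varphi(I\cap Z_i)+\|\varphi\|_\infty\big)\tag{12}$$
for all nonnegative $\varphi\in F$.

**Case 1.** Let $i=1$. Condition on the draws indexed by $\Omega_1$. For each $\ell$, apply Lemma 3.2 to the set $W=Z_1(K_\ell)\subseteq\overline Z_2$ and the draw $a_\ell\in\Gamma_2$. These $N$ trials are independent. They all fail with probability at most $\eta_2^{N/2}=n^{-t^2/2}$.

Suppose that trial $\ell$ succeeds. Every $u\in Z_1(K_\ell)$ with $a_\ell\in X_u$ belongs to $I$. By (4), inequality (12) holds for $K=K_\ell$.

**Case 2.** Let $i=2$. Condition on the draws indexed by $\Omega_2$. For every $K\subseteq\Omega_2$ put $W_K^0=Z_2(K)\subseteq\overline Z_1$. Reveal the groups $K_1,\dots,K_N$ in order.

At step $\ell$, call $a\in\Gamma_1$ *good* if the conclusion of Lemma 3.2 holds for $a$ and all the sets $W_K^{\ell-1}$. The fraction of elements that are not good is at most $2^Nq^{-2}\le q^{-1}$. If group $K_\ell$ contains a good draw, let $a$ be the first one and put
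$$W_K^\ell=\{v\in W_K^{\ell-1}:a\in X_v\}\qquad\text{for all }K.$$
Otherwise step $\ell$ *fails*, and we leave all the sets unchanged. In both cases, every nonnegative $\varphi\in F$ satisfies
$$\varphi(W_K^{\ell-1})\le2|\Gamma_1|\,\varphi(W_K^\ell)+|\Gamma_1|^3\|\varphi\|_\infty.$$
Iterating and using (4), we obtain
$$\varphi(Z_2(K))\le s^{1/4}\big(\varphi(W_K^N)+\|\varphi\|_\infty\big)\qquad\text{for all }K.\tag{13}$$

Given the earlier steps, a step fails with probability at most $q^{-k_1}$. So more than $k_2$ steps fail with probability at most $2^Nq^{-k_1k_2}=2^Nn^{-t}$.

Suppose that at most $k_2$ steps fail, and let $K$ be the set of failed steps. Let $v\in W_K^N$. If $\ell\in K$, then $a_\ell\in X_v$. If $\ell\notin K$, then $X_v$ contains a draw from group $K_\ell$. Thus $X_v$ meets every $R_\ell$, and $W_K^N\subseteq I$. Now (13) gives (12).

In each case the sum of the two failure probabilities is within the stated bound. $\square$

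We next pass from nodes to edges. Since $I$ is stable, $\delta(I)$ is exactly the set of edges $e$ with $A(e,I)=0$.

**Lemma 3.4.** *Let $F\subseteq R^E$ be a small space. With probability at least $1-n^{-3}$, every $\varphi\in F$ with entries between 0 and 2 satisfies*
$$\sum_{uv\in E}\varphi_{uv}g_ug_v\le O(q^{-1})\sum_{uv\in E}\varphi_{uv}(\bar g_u+\bar g_v)+s^3\varphi(\delta(I))+s^6.\tag{14}$$

*Proof.* The vectors $(\varphi(\delta(u)):u\in U)$, for $\varphi\in F$, form a small space. Take an Auerbach basis of it for the $\ell_1$ norm. Let $U_1$ consist of the nodes $u$ with $\sum_\psi|\psi_u|>s^{-3}$, the sum being over this basis. Then $|U_1|\le qs^3$, and every nonnegative $\varphi\in F$ satisfies
$$\varphi(\delta(u))\le s^{-3}\varphi(E),\qquad u\notin U_1.\tag{15}$$
The set $U_1$ does not depend on the draws. We put $\varphi_{uv}=0$ when $uv$ is not an edge.

We apply Lemma 3.3 to two families of small spaces.

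- For each $u\in U_1$, take the space of vectors $(\varphi_{uv}:v\in V)$.
- For each $B\subseteq\Gamma_2$ with $|B|\le r_2$, take the space of vectors $\varphi^B\in R^U$ defined by
$$\varphi^B_u=[u\notin U_1]\sum_{v:\,B\subseteq X_v}\varphi_{uv}.$$

There are at most $(|\Gamma_2|+1)^{r_2}\le2n^t$ sets $B$. Thus all applications succeed except with probability at most $n\cdot n^{-5}+2n^t\cdot n^{-2t}\le n^{-3}$.

For $u\in U_1$, the first family gives
$$\Big|\sum_v\varphi_{uv}g_v\Big|\le q^{-1}\varphi(\delta(u))+s^2\big(\varphi(\delta(u)\cap\delta(I))+2\big).$$
Multiply by $|g_u|$ and sum over $U_1$. By (9), the edges meeting $U_1$ contribute to the left side of (14) at most
$$O(q^{-1})\sum_{uv}\varphi_{uv}\bar g_u+s^{9/4}\varphi(\delta(I))+2qs^{21/4}.\tag{16}$$

For the other edges, expand $g_v$ by (8). With $B(T)=\{a_j:j\in T\}$, their contribution is
$$\sum_{T\subseteq\Omega_2,\ |T|\le r_2}\theta_T\,p_2^{-|T|}\sum_ug_u\varphi_u^{B(T)}.$$
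The second family covers every possible set $B(T)$. By (15), the inner sum has absolute value at most
$$q^{-1}\varphi^{B(T)}(U)+s^2\varphi(\delta(I))+s^{-1}\varphi(E).$$
Also $\sum_T|\theta_T|p_2^{-|T|}=O(p_2^{-r_2})\le s^{1/4}$. Therefore these edges contribute at most
$$O(q^{-1})\sum_{uv}\varphi_{uv}\bar g_v+s^{9/4}\varphi(\delta(I))+s^{-3/4}\varphi(E).\tag{17}$$
The last term is absorbed by the first, since $\bar g_v\ge1$. Adding (16) and (17) gives (14). $\square$

**Theorem 3.5.** *Let $t\ge t_0$ be even and let $q$ be a sufficiently large power of 2. Let $A_1,\dots,A_m$ be nonnegative matrices of rank at most $q$. If their sum differs from the matrix $A$ of $G(t,q)$ by at most $n^{-7/t}$ in every entry, then $m\ge n^{2-7/t}$.*

*Proof.* Let $A'=A_1+\dots+A_m$. All entries of $A'$ and of the $A_j$ lie between 0 and 2. Since $n^{-7/t}=s^{-7}$, Lemmas 2.3 and 2.4 and the bound (9) give
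$$\mathbb E\sum_{uv\in E}A'(uv,I)g_ug_v=(1+o(1))n^2.$$

Apply Lemma 3.4 to the column space of $A_j$, with $\varphi=A_j(\cdot,I)$. The left side of (14) is always at most $2n^2s^{1/2}$, and the right side is nonnegative. Hence (14) holds in expectation with $s^6+1$ in place of $s^6$.

Sum these inequalities over $j$. By (9), the first terms add up to $O(n^2/q)$. We have $A'(e,I)\le s^{-7}$ for $e\in\delta(I)$, so the second terms add up to at most $n^2s^{-4}$. Thus
$$(1-o(1))n^2\le m(s^6+1),$$
and $m\ge n^2s^{-7}$. $\square$

## 4. FORMULATIONS OF THE PERFECTLY MATCHABLE SUBGRAPH PROBLEM

The next lemma is the factorization argument of [6, 16]. It needs no closedness assumption or constraint qualification, because only finitely many points are involved.

**Lemma 4.1.** *Let $Q$ be given by a convex system of size $m$ and width $D$. Take finitely many points $y_k\in Q$ and finitely many affine functions $h_i$ that are nonnegative on $Q$. Then the matrix $(h_i(y_k))$ is a sum of $m+1$ nonnegative matrices of rank at most $D+1$.*

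*Proof.* In (2), replace $C_j$ by the convex hull $C'_j$ of the points $\Lambda_j(y_k)$. This gives a polyhedron that lies in $Q$ and contains all the $y_k$. Apply Farkas' lemma to $h_i$ on this polyhedron, and collect the inequalities belonging to each $C_j'$. We obtain
$$h_i(y)=\beta_i+\sum_{j=1}^mh_{ij}(\Lambda_j(y)),\qquad y\in L,$$
where $\beta_i\ge0$ and $h_{ij}$ is an affine function on $R^D$ that is nonnegative on $C'_j$. For fixed $j$, the matrix $(h_{ij}(\Lambda_j(y_k)))$ is nonnegative and has rank at most $D+1$. The constants $\beta_i$ give one more nonnegative matrix, of rank at most one. $\square$

From now on, $n$ is an arbitrary large integer. For each even $t$ with $t_0\le t\le\log n$, take the graph $G(t,q)$ for the largest power $q\ge2$ of 2 with $q^{t^{32}}\le n/\log n$, if there is one. Let $G_n$ be the disjoint union of these graphs, completed by isolated edges so that $|U|=|V|=n$. Let $G_n^+$ be obtained from $G_n$ by attaching a new pendant node $v'$ to each $v\in V$. Both graphs are bipartite and are computed in time polynomial in $n$.

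**Theorem 4.2.** *For every $\varepsilon>0$ there is $\alpha>0$ such that the following holds for all sufficiently large $n$. A convex system of width at most $n^\alpha$ has size at least $n^{2-\varepsilon}$ if it is a formulation of any of the following:*

*(a) the polytope $PMS(G_n)$;*

*(b) the extended polymatroid $P(G_n)$;*

*(c) the polytope $STAB(G_n)$;*

*(d) the PMSP on $G_n^+$.*

*In (c) it is enough that $STAB(G_n)\subseteq\pi(Q)\subseteq(1+n^{-\varepsilon})STAB(G_n)$.*

*Proof.* Let $A$ be the matrix of $G_n$. In each case we give points of $\pi(Q)$ and affine functions that are nonnegative on $\pi(Q)$. Below, $e=uv$ is an edge of $G_n$ and $I$ is a stable set of $G_n$.

(a) In any matching, the covered nodes of $I\cap U$ have distinct partners in $V\setminus I$. So $x(V\setminus I)-x(I\cap U)$ is nonnegative on $PMS(G_n)$. At the incidence vector of $\{u,v\}$, its value is
$$[v\notin I]-[u\in I]=A(e,I).$$

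(b) Direct $e$ from $U$ to $V$ and all other edges from $V$ to $U$. Let $x^e_w$ be the outdegree minus the indegree of $w$. Then $x^e\in P(G_n)$.

Put $S=(I\cap U)\cup(V\setminus I)$. The cut $\delta(S)$ consists of the edges disjoint from $I$, and the end of such an edge in $S$ is its end in $V$. Hence
$$\tfrac12\big(|\delta(S)|-x^e(S)\big)=A(e,I).$$

(c) The function $1+n^{-\varepsilon}-x_u-x_v$ is nonnegative on $\pi(Q)$. At the incidence vector of $I$, its value is $A(e,I)+n^{-\varepsilon}$.

(d) Define weights $c^I$ as follows. The pendant edge $vv'$ has weight 1 if $v\notin I$. For each nonisolated $u\in I\cap U$, the edges of $\delta(u)$ have equal weights with sum 1. All other weights are zero.

The weight induced by a matchable set is at most the number of its nodes in $(I\cap U)\cup\{v':v\notin I\}$. These nodes have distinct partners in $V\setminus I$. Thus $|V\setminus I|-c^I\cdot\pi(y)$ is nonnegative on $Q$.

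The set $S_e=V\cup\{u\}\cup\{w':w\in V,\ w\ne v\}$ is matchable. It is maximal because it contains $V$. Moreover,
$$|V\setminus I|-c^I(\gamma(S_e))=[v\notin I]-[u\in I]=A(e,I).$$

Choose preimages in $Q$ of the points above, and let $m$ be the size of the system. In all four cases, Lemma 4.1 gives $m+1$ nonnegative matrices of rank at most $n^\alpha+1$ whose sum is within $n^{-\varepsilon}$ of $A$ in every entry.

Fix an even $t\ge\max\{t_0,8/\varepsilon\}$ and put $\alpha=t^{-33}$. For large $n$, the graph $G_n$ contains $G(t,q)$ as an induced subgraph, with $n'=q^{t^{32}}=n^{1-o(1)}$ nodes on each side. Its matrix is a submatrix of $A$. We have $n^\alpha+1\le q$ and $n^{-\varepsilon}\le(n')^{-7/t}$. By Theorem 3.5,
$$m+1\ge(n')^{2-7/t}\ge n^{2-\varepsilon}+1.\qquad\square$$

**Corollary 4.3.** *In each case of Theorem 4.2, each of the following quantities is at least $n^{2-o(1)}$:*

1. *the number of inequalities of a linear formulation;*
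2. *the sum of the cone dimensions of a second-order cone formulation;*
3. *the number of blocks of a semidefinite formulation whose blocks have order $n^{o(1)}$.*

*Proof.* A linear inequality has width 1, and a semidefinite block of order $b$ has width at most $b^2$. A second-order cone of dimension $d$ is a projection of a system of at most $d$ second-order cones of dimension at most 3. Apply Theorem 4.2 with each fixed $\varepsilon>0$. $\square$

The lower bound of [2] uses only the positions of the zeros of $A$. The following proposition shows that this method cannot give even the first part of the corollary.

**Proposition 4.4.** *For every bipartite graph with $n\ge2$ nodes on each side, the unit entries of $A$ can be covered by $O(n^{5/3}\log n)$ submatrices consisting of ones.*

*Proof.* A node set $S$ defines such a submatrix: its rows are $\gamma(S)$ and its columns are the stable sets disjoint from $S$. Let $N_w$ be the neighbourhood of $w$, and put $b=\lceil n^{1/3}\rceil$.

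Choose $O(b^2\log n)$ random subsets of $UV$, taking each node with probability $1/(b+1)$. By a union bound, they can be chosen so that, for every node $w$ and every set of at most $b$ other nodes, some subset contains $w$ and avoids those nodes. Use $S=\{w\}\cup(Z\cap N_w)$ for every node $w$ and every chosen subset $Z$. This covers each unit entry $(uv,I)$ for which $u$ or $v$ has at most $b$ neighbours in $I$.

Again by random choice and a union bound, there are $O(n^2b^{-1}\log n)$ pairs in $U\times V$ that meet every product of two sets of size $b$. Use $S=N_{w}\cup N_{w'}$ for each such pair $(w,w')$. For a remaining unit entry $(uv,I)$, some pair lies in $(N_v\cap I)\times(N_u\cap I)$, and its submatrix covers the entry. $\square$

In conclusion, some restriction on the width in Theorem 4.2 is necessary. Split $U$ and $V$ into groups of at most $D$ nodes. In (1), replace the edge variables between two groups by one vector, required to lie in the cone generated by the incidence vectors of those edges. Impose $x\le1$ by one constraint for each group. This gives a formulation of $PMS(G)$ of width $2D$ and size $O(n^2/D^2)$. Hence, for $\varepsilon<1$, the theorem cannot hold with $\alpha>\varepsilon/2$. Our proof gives only $\alpha=\Omega(\varepsilon^{33})$, and the best dependence of $\alpha$ on $\varepsilon$ remains open.
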